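\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbf{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\pf}{\noindent{\bf Proof}: }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\title{Distributed Resource Allocation Over Noisy Random Networks\\
With Bounded Storage: The Optimal Cost--Storage Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much storage a group of agents needs to allocate a resource in real time over randomly failing links with additive noise and bounded transmit amplitude. The storage absorbs the accumulated difference between supply and allocation. Under the usual stochastic approximation algorithm, channel noise makes this difference grow like a random walk. We give an explicit algorithm that keeps it bounded in mean square for all time, even if the costs and the resources change arbitrarily within fixed bounds and a feasibility margin. For $n$ agents, diameter $D$, link probability $p$ and noise variance $\mu^2$, put $H=nD(1+\mu^2)/p$. With any storage $B\ge CH$, the average cost per agent exceeds that of a fully informed center by at most $CH/B$. Both bounds are minimax optimal up to constants, with no logarithmic gap in any of these parameters. On a suitable network with Gaussian noise, no algorithm runs with storage below $cH$, and every algorithm with storage $B$ has excess cost at least $cH/B$. For strongly convex costs observed through noisy gradients, the storage again stays bounded, and the network affects our mean square error bound only at second order in the step size.
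\end{abstract}

\section{Introduction}

In a resource allocation (RA) problem, agents with private costs and constraints divide a common supply. When the allocation is carried out in real time, as in demand response, every mismatch between supply and allocation goes into a battery, a buffer or an inventory. The size of that storage is set by the \emph{accumulated} mismatch. An algorithm may therefore converge to the optimal allocation and still require unlimited storage.

With exact communication, the balance can be protected by a conservation law: what one agent gives up, another receives. This is the principle of the Laplacian-gradient method \cite{xb} and of its recent one-bit version \cite{dp}. Exchanging running sums repairs the effect of lost packets, provided that unbounded real numbers are delivered without error \cite{hvd}. For changing data, queue-based control gives excess cost $O(1/B)$ with storage $B$ \cite{neely}, also when the queue is reported with a delay \cite{neely2}. A converse for a single buffer is given in \cite{bg}. Distributed online methods with coupled constraints, in which the data are revealed after the decision, give sublinear bounds on the accumulated violation over exact links \cite{ylxj}.

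Yi, Lei and Hong \cite{ylh} formulated RA with noisy gradients, noisy resources, random graphs and additive channel noise, and proved almost sure convergence of a stochastic approximation (SA) algorithm. Uncertain resources and disturbances were studied further in \cite{db,dzcg,da}. For optimization over noisy links there are now central limit theorems \cite{lcf} and convergence rates on directed graphs \cite{zsl,wwc}; see the survey \cite{survey}.

These results concern the error at a given time. However, channel noise breaks the conservation law at every step, and the losses add up (Remark \ref{rem:walk}). This leaves two questions. Can an RA system with noisy links run forever on a finite storage? If so, how are the storage and the cost related to the quality of the network? To our knowledge, neither question has been answered.

Coding theory suggests an approach. Anytime codes \cite{sm} and trajectory codes \cite{ors} track a moving point across one noisy link, and unequal repetition of digits is used in \cite{cfz} to convey a fixed real number. Rajagopalan and Schulman \cite{rs} simulate digital protocols on noisy networks by tree codes, with an overhead logarithmic in the degree. Their method was applied to consensus in \cite{sh}, and simple schemes for relaying a fixed message at constant speed are given in \cite{ls}. Our upper bound uses the idea of tracking a position instead of its increments \cite{sm,ors}, the analysis along space--time paths \cite{rs}, and the drift argument of \cite{neely}. Its new part is an explicit scheme that \emph{adds} streams across a network, under second-moment noise, at a constant loss per hop. Our lower bound combines an information recursion along cuts, as in \cite{xr}, with a random price process modeled on adverse selection in markets \cite{gm}.

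Our contributions are the following, where $H=nD(1+\mu^2)/p$.
(i) We construct a distributed meter with which every agent knows the accumulated mismatch of the whole network to within $O(H)$, uniformly in time. It uses binary symbols and no acknowledgments (Theorem \ref{thm:meter}).
(ii) We prove that, in the minimax sense, the smallest workable storage is of order $H$, and that above this threshold
\[
\text{storage}\ \times\ \text{excess cost per agent}\ \asymp\ \frac{nD(1+\mu^2)}{p}.
\]
The lower bounds hold for all algorithms (Theorem \ref{thm:main}).
(iii) With noisy gradients, we show that a constant-step SA algorithm keeps the storage bounded and follows its centralized counterpart up to a mean square error quadratic in the step size (Theorem \ref{thm:sa}).

Section 2 states the model and the algorithm, and Section 3 contains the analysis. Section 4 interprets the result for demand response, and Section 5 concludes.

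\section{Problem Formulation and Proposed Algorithm}

We write $\|\cdot\|$ for the Euclidean norm, $P_\Omega$ for the projection on a closed convex set $\Omega$, and $\sat_U(y)=\max\{-U,\min\{y,U\}\}$. For a random vector, $\|\xi\|_{L^q}=(E\|\xi\|^q)^{1/q}$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the dimension $m$ and the margin $\rho$ introduced below.

\subsection{Problem Formulation}

At each time $k=1,2,\dots$, the agents $\N=\{1,\dots,n\}$, $n\ge 2$, face the problem
\begin{equation}\label{problem}
F_k^*=\min\Big\{\sum_{i\in\N}f_{i,k}(x_i):\ \sum_{i\in\N}x_i=\sum_{i\in\N}d_i(k),\ \ x_i\in\Omega_i\subset\R^m\Big\}.
\end{equation}
Agent $i$ learns its own cost $f_{i,k}$ and resource $d_i(k)$, chooses $x_i(k)\in\Omega_i$, and then communicates. The stored surplus is
\[
Q(k)=\sum_{t=1}^k\sum_{i\in\N}\big(d_i(t)-x_i(t)\big),\qquad Q(0)=0 .
\]
The model of \cite{ylh} corresponds to $\nabla f_{i,k}=\nabla f_i+\nu_i(k)$ and $d_i(k)=d_i+\delta_i(k)$, with only one gradient observed per step. We return to it in Section \ref{sec:sa}. Throughout, $d_i(k)$ is the resource actually delivered.

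\begin{assum}\label{a:data}
Each $\Omega_i$ is nonempty, compact and convex, and $\|x-d_i(k)\|\le1$ for $x\in\Omega_i$. Each $f_{i,k}$ is convex and $1$-Lipschitz on $\Omega_i$. For some $\rho\in(0,1/6]$ and all $k$, the ball of radius $\rho n$ around $\sum_i d_i(k)$ lies in $\sum_i\Omega_i$.
\end{assum}

The two unit bounds fix the units of resource and cost. No stationarity or slow variation is required. In the upper bounds the data may also be random and depend on the past.

At time $k$, agent $j$ broadcasts a vector $u_j(k)\in[-1,1]^{2m}$. The dimension is the same as in \cite{ylh}. Let $a_{ij}(k)=1$ if the link from $j$ to $i$ is up, and $a_{ij}(k)=0$ otherwise. Agent $i$ observes $a_{ij}(k)$ and
\[
y_{ij}(k)=a_{ij}(k)\big(u_j(k)+\zeta_{ij}(k)\big).
\]
The sender does not learn what was received. Let $\F_k$ be the $\sigma$-algebra of the whole history up to the end of step $k$. Let $\F'_{k-1}$ be generated by $\F_{k-1}$ and the data, decisions, messages and link states of step $k$.

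\begin{assum}\label{a:graph}
There are $p>0$ and a strongly connected digraph $\mathcal G$ on $\N$, of diameter at most $D$, such that $P(a_{ij}(k)=1\mid\F_{k-1})\ge p$ for every edge $(j,i)$ of $\mathcal G$.
\end{assum}

\begin{assum}\label{a:noise}
Given $\F'_{k-1}$, each coordinate of $\zeta_{ij}(k)$ has mean zero and variance at most $\mu^2$.
\end{assum}

These two assumptions contain the network model of \cite{ylh}. The mean graph need not be symmetric or balanced, and different links may be dependent. Put
\[
\sigma^2=1+\mu^2,\qquad \tau=\sigma^2/p,\qquad H=nD\tau .
\]

An \emph{algorithm} is any measurable rule by which each agent computes its decisions and messages from its own data, its past receptions and a random seed. The seed may be shared, and the rule may depend on the law of the network. An algorithm \emph{runs with storage $B$} if $\sup_k\|Q(k)\|_{L^2}\le B$ for all data satisfying Assumption \ref{a:data}. Its \emph{excess cost} over $K$ steps is
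\[
\varepsilon(K)=\sup_{\text{data}}\ \frac1{nK}\,E\sum_{k=1}^K\Big(\sum_{i\in\N}f_{i,k}(x_i(k))-F_k^*\Big).
\]
A center that sees all current data achieves $B=0$ and $\varepsilon(K)=0$. Both quantities therefore measure the price of decentralization alone.

\begin{rem}\label{rem:walk}
Run the algorithm of \cite{ylh} on a fixed undirected graph with nondegenerate i.i.d.\ channel noises. Adding its multiplier updates over the agents gives
\[
\sum_i\lambda_i(k+1)-\sum_i\lambda_i(k)=\alpha_k\big(Q(k)-Q(k-1)+\omega(k)\big),
\]
where $\omega(k)$ is the sum of all channel noises at time $k$. The multipliers are transmitted, so they should be bounded in $L^2$. For a constant step size, $Q(k)+\sum_{t\le k}\omega(t)$ is then bounded in $L^2$, and $E\|Q(k)\|^2$ grows linearly in $k$. For $\alpha_k=k^{-\beta}$ with $1/2<\beta<1$, summation by parts gives the same growth whenever the multipliers converge in $L^2$ at the usual rate $O(\sqrt{\alpha_k})$.
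\end{rem}

\subsection{Meter-based Distributed Algorithm}

Group the steps into frames of length $T=800\lceil\tau\rceil$. \emph{Frame time} $t$ is the instant after step $tT$.

\emph{Coded link.} Suppose that a sender holds a scalar signal $Z(t)$ at frame times, with $Z(0)=0$ and $|Z(t)-Z(t-1)|\le U$. The number $U$ is called the speed of the link. For each level $v=0,1,\dots$, cut the frames into consecutive \emph{epochs} of $4^v$ frames. During the level-$v$ epoch that starts at frame time $t$, the sender transmits the five bits of
\[
\big\lfloor Z(t)/(4^vU)\big\rfloor \bmod 32 .
\]
Level $v$ uses the steps $k$ that are divisible by $2^v$ and not by $2^{v+1}$. A level-$v$ epoch contains $2^{v-1}T$ such steps, so each bit is sent $2^vT/10$ times as a symbol $\pm1$. The receiver applies $\sat_{\sigma^2}$ to the values received for a bit, adds them, and takes the sign.

At frame time $t\ge1$ the receiver sets $\hat z_v=0$ for all $v$ with $4^v>t$, and goes down the remaining levels. It takes for $\hat z_v$ the integer in $(4\hat z_{v+1}-16,\,4\hat z_{v+1}+16]$ that is congruent modulo $32$ to the symbol decoded in the last completed level-$v$ epoch. It then updates a \emph{follower}:
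\begin{equation}\label{follower}
\tilde Z(t)=U\hat z_0,\qquad Y(t)=Y(t-1)+\sat_U\big(\tilde Z(t)-Y(t-1)\big),\qquad Y(0)=0 .
\end{equation}
The value $\tilde Z(t)$ is recomputed at every frame, so a decoding error is not permanent. The follower moves at speed at most $U$ even after an error, so it can be fed into the next link.

\emph{Meter.} Fix any agent $o$, a shortest-path tree of $\mathcal G$ directed towards $o$, and one directed away from $o$. Let $n_j$ be the size of the subtree of $j$ in the first tree. For each of the $m$ coordinates, do the following.
\begin{itemize}
\item Agent $j$ forms $Z_j(t)=R_j(t)+\sum_{j'}Y_{j'}(t)$. Here $R_j(t)=\sum_{k\le tT}(d_j(k)-x_j(k))$, the sum runs over the children $j'$ of $j$ in the first tree, and $Y_{j'}$ is the follower of $Z_{j'}$. If $j\ne o$, it sends $Z_j$ to its parent over a coded link of speed $2Tn_j$.
\item Agent $o$ sets $M_o=Z_o$. Every other agent $i$ takes for $M_i$ the follower of the signal $M_j$ of its parent $j$ in the second tree, sent over a coded link of speed $2Tn$.
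\end{itemize}
The speed limits hold because $R_j$ moves by at most $T$ per frame. Each agent broadcasts at most two signals per coordinate, which takes $2m$ symbols per step. Its \emph{meter reading} is the vector $\hat Q_i(k)=M_i(\lfloor k/T\rfloor)$.

With a gain $\alpha>0$, the algorithm of agent $i$ is
\begin{equation}\label{alg}
\begin{array}{l}\hline
\textbf{Meter-based Distributed Resource Allocation Algorithm}\\ \hline
\displaystyle x_i(k)\in\arg\min_{x\in\Omega_i}\big\{f_{i,k}(x)-\alpha\langle \hat Q_i(k-1),x\rangle\big\},\\[2mm]
\text{add } d_i(k)-x_i(k)\text{ to the local sum, run one step of the meter, and read }\hat Q_i(k).\\ \hline
\end{array}
\end{equation}
An agent needs to know $n$, $p$, $\mu$, $\alpha$, its neighbors in the two trees, and the subtree sizes of its children. At time $k$ it stores $O(\log k)$ numbers per coded link. Only accumulated mismatches are transmitted.

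\section{Performance Analysis}

The analysis proceeds as follows. Lemmas \ref{lem:link} and \ref{lem:path} control the decoding errors on one link and along a route, and Theorem \ref{thm:meter} bounds the meter error. Lemma \ref{lem:stab} shows that the storage is bounded. Lemma \ref{lem:lat} limits the speed of information in the network, and Lemma \ref{lem:low} turns this limit into lower bounds for RA. Theorem \ref{thm:main} combines these facts, and Theorem \ref{thm:sa} treats noisy gradients.

\subsection{Noise property of the meter}

An epoch \emph{fails} on a coded link if one of its five bits is decoded wrongly. Frame time $t$ is \emph{spoiled by level $v$} if $4^v\le t$ and the last completed level-$v$ epoch failed. It is \emph{spoiled} if this happens for some $v$. A failed level-$v$ epoch spoils $4^v$ consecutive frame times.

\begin{lem}\label{lem:link}
Suppose Assumptions \ref{a:graph} and \ref{a:noise} hold. Given the history up to its start, a level-$v$ epoch fails with probability at most $\exp(-8\cdot2^v)$. If $t$ is not spoiled, then $|\tilde Z(t)-Z(t)|\le2U$.
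\end{lem}

\pf Suppose the bit $u=\pm1$ is sent at step $k$ and $y=a(u+\zeta)$ is received. Put $\phi=u\,\sat_{\sigma^2}(y)/\sigma^2\in[-1,1]$. On $\{a=1\}$ we have $E[uy\mid\F'_{k-1}]=1$ and $E[y^2\mid\F'_{k-1}]\le\sigma^2$. Moreover,
\[
\sat_{\sigma^2}(uy)\ge uy-(uy-\sigma^2)_+\ge uy-\frac{y^2}{4\sigma^2}.
\]
Hence $E[\phi\mid\F'_{k-1}]\ge 3a/(4\sigma^2)$ and $E[\phi^2\mid\F'_{k-1}]\le a/\sigma^2$. From $e^{-\phi/2}\le1-\phi/2+\phi^2/4$ we obtain
\[
E[e^{-\phi/2}\mid\F_{k-1}]\le1-\frac{p}{8\sigma^2}\le e^{-1/(8\tau)} .
\]
A bit is repeated at least $80\tau2^v$ times, and it can be decoded wrongly only if the sum of its variables $\phi$ is nonpositive. By successive conditioning and Markov's inequality, this has probability at most $\exp(-10\cdot2^v)$. The first claim follows since $5\le e^2$.

For the second claim, let $t_v=4^v\max\{\lfloor t/4^v\rfloor-1,0\}$ and $z_v=\lfloor Z(t_v)/(4^vU)\rfloor$. If $4^v>t$, then $z_v=0=\hat z_v$. Otherwise the symbol decoded at level $v$ is $z_v \bmod 32$. Since $0\le t-t_v<2\cdot4^v$ for all $v$, we have $|Z(t_v)-Z(t_{v+1})|\le8\cdot4^vU$, and so $|z_v-4z_{v+1}|\le12$. Downward induction gives $\hat z_v=z_v$ for all $v$. As $t_0=t-1$, we get $\tilde Z(t)=U\lfloor Z(t-1)/U\rfloor$, which is within $2U$ of $Z(t)$. \epf

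A \emph{route} is a sequence of coded links, numbered $l=1,\dots,h$. Let $\beta_l(t)$ be the indicator that $t$ is spoiled on link $l$. Define $W_0(t)=W_l(0)=0$ and, for $l,t\ge1$,
\begin{equation}\label{lpp}
W_l(t)=\max\big\{W_l(t-1)+2\beta_l(t)-\tfrac12,\ \ W_{l-1}(t)+2\big\}.
\end{equation}
This recursion will dominate the error accumulated along the route. The next lemma shows that it grows only linearly in $h$, although failures of every duration occur.

\begin{lem}\label{lem:path}
Under Assumptions \ref{a:graph} and \ref{a:noise}, for each $q\ge1$ there is a constant $C_q$, depending only on $q$, such that $\|W_h(t)\|_{L^q}\le4h+C_q$ for every route and every $t$.
\end{lem}

\pf Follow the maximizing choices in \eqref{lpp} backwards from $(h,t)$ until $l=0$ or time $0$ is reached. The second choice is made at most $h$ times. If the first is made $\ell$ times, then
\[
W_h(t)\le 2h+2\sum_{t-\ell<s\le t}\beta_{l(s)}(s)-\frac{\ell}{2}
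\]
for some nondecreasing map $s\mapsto l(s)\in\{1,\dots,h\}$. Call $\ell\le t$ \emph{heavy} if the sum exceeds $\ell/4$ for some such map. Let $\Lambda$ be the largest heavy $\ell$, or $0$ if there is none. Then $0\le W_h(t)\le2h+\frac32\Lambda$.

Fix $\ell\ge h$ and suppose it is heavy. Since $\sum_{v\ge 0}2^{-v-3}=1/4$, some level $v$ spoils more than $\ell2^{-v-3}$ of the pairs $(l(s),s)$. Each level-$v$ epoch accounts for at most $4^v$ values of $s$. Thus there are $b_v=\lceil\ell\,8^{-v-1}\rceil$ distinct level-$v$ epochs and a nondecreasing list of $b_v$ links, such that each epoch fails on the corresponding link.

These epochs are chosen among at most $\ell4^{-v}+2\le10\cdot2^vb_v$ candidates. The list of links can be chosen in at most $\binom{h+b_v}{b_v}$ ways, and $h+b_v\le9\cdot8^vb_v$. By $\binom{a}{b}\le(ea/b)^b$, the total number of choices is at most
\[
(90e^2\,16^v)^{b_v}\le\exp(7\cdot2^vb_v).
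\]
Distinct epochs of one level are disjoint in time. By Lemma \ref{lem:link} and successive conditioning, all failures in a given choice occur with probability at most $\exp(-8\cdot2^vb_v)$. No independence between links is used here. Finally,
\[
2^vb_v\ge\max\{2^v,\ \ell4^{-v}/8\}\ge\big(2^v\cdot2^v\cdot\ell4^{-v}/8\big)^{1/3}=\ell^{1/3}/2 .
\]
Therefore
\[
P(\ell\text{ is heavy})\le\sum_{v\ge0}e^{-2^vb_v}\le e^{-\ell^{1/3}/4}\sum_{v\ge0}e^{-2^{v-1}}\le2e^{-\ell^{1/3}/4}.
\]
It follows that $E\Lambda^q\le h^q+2\sum_{\ell\ge1}\ell^qe^{-\ell^{1/3}/4}$, which proves the lemma. \epf

\begin{thm}\label{thm:meter}
Suppose Assumptions \ref{a:graph} and \ref{a:noise} hold, and let the inputs $d_j(k)-x_j(k)$ be any adapted vectors of norm at most one. For every $q\ge1$ there is a constant $C_{q,m}$, depending only on $q$ and $m$, such that
\[
\sup_{k\ge0}\ \max_{i\in\N}\ \|\hat Q_i(k)-Q(k)\|_{L^q}\le C_{q,m}\,H .
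\]
\end{thm}

\pf Consider one coordinate and one coded link, with signal $Z$ and follower $Y$. Let $S$ be the subtree of the sender if the link belongs to the first tree, and $S=\N$ if it belongs to the second. The speed is $U=2T|S|$. The quantity that the link should convey is $R(t)=\sum_{j\in S}R_j(t)$, and it moves by at most $U/2$ per frame.

We always have $|Y(t)-R(t)|\le|Y(t-1)-R(t-1)|+3U/2$. We also have
\[
|Y(t)-R(t)|\le\max\big\{|Y(t-1)-R(t)|-U,\ \ |\tilde Z(t)-R(t)|\big\}.
\]
Indeed, this is clear if $Y(t)=\tilde Z(t)$. Otherwise, by symmetry, we may assume $\tilde Z(t)>Y(t)=Y(t-1)+U$. The first term is then an upper bound if $R(t)\ge Y(t)$, and the second if $R(t)<Y(t)$. Let $\beta(t)$ indicate that $t$ is spoiled on this link. With Lemma \ref{lem:link}, the two inequalities give
\begin{equation}\label{onelink}
|Y(t)-R(t)|\le\max\big\{|Y(t-1)-R(t-1)|+U(2\beta(t)-\tfrac12),\ \ |Z(t)-R(t)|+2U\big\}.
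\end{equation}

For $j\in S$, take the route that starts at $j$, climbs the first tree, descends the second if necessary, and ends with the present link. Let $W^j(t)$ be the final term of \eqref{lpp} for this route, and $W^j_-(t)$ the same quantity with the last link removed. We claim that
\begin{equation}\label{claim}
|Z(t)-R(t)|\le2T\sum_{j\in S}W^j_-(t),\qquad |Y(t)-R(t)|\le2T\sum_{j\in S}W^j(t).
\end{equation}
We treat the links in the order in which information passes through them. The signal $Z$ is a sum of followers of preceding links, plus, for the signals $Z_j$, the exact term $R_j$ of the sender. So the first bound follows from the second bound for the preceding links. The second bound holds at $t=0$. If it holds at $t-1$, then, since $U=2T|S|$, the two terms in \eqref{onelink} are at most
\[
2T\sum_{j\in S}\big(W^j(t-1)+2\beta(t)-\tfrac12\big)\qquad\text{and}\qquad 2T\sum_{j\in S}\big(W^j_-(t)+2\big).
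\]
By \eqref{lpp}, both are at most $2T\sum_{j\in S}W^j(t)$. This proves \eqref{claim}.

All routes have at most $2D$ links. By \eqref{claim}, Lemma \ref{lem:path} and Minkowski's inequality, each coordinate of $M_i(t)-Q(tT)$ has $L^q$ norm at most $2Tn(8D+C_q)$. Within a frame, $Q$ moves by at most $nT$. Since $T\le1600\tau$, the theorem follows. \epf

From now on we write $e_i(k)=\hat Q_i(k)-Q(k)$ and $\bar e(k)=n^{-1}\sum_i\|e_i(k)\|$.

\subsection{Stability}

The next lemma applies to every allocation rule that reacts to a large meter reading.

\begin{lem}\label{lem:stab}
Let Assumptions \ref{a:data}--\ref{a:noise} hold. Suppose that, for a constant $\Gamma\ge0$,
\begin{equation}\label{react}
\langle\hat Q_i(k-1),\,y-x_i(k)\rangle\le\Gamma\qquad\text{for all } i,\ k \text{ and } y\in\Omega_i .
\end{equation}
Then $\sup_k\|Q(k)\|_{L^2}\le2\Gamma/\rho+C_1H$, where $C_1$ depends only on $m$ and $\rho$.
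\end{lem}

\pf By Assumption \ref{a:data}, there are $y_i\in\Omega_i$ with $\langle Q(k-1),\sum_i(y_i-d_i(k))\rangle=\rho n\|Q(k-1)\|$. Each $\Omega_i$ has diameter at most $2$, so summing \eqref{react} over $i$ gives
\[
\langle Q(k-1),Q(k)-Q(k-1)\rangle\le n\big(\Gamma+2\bar e(k-1)\big)-\rho n\|Q(k-1)\| .
\]
Put $\Theta(k)=2\Gamma+4\bar e(k)+n$. Since $\|Q(k)-Q(k-1)\|\le n$,
\[
\|Q(k)\|^2\le\|Q(k-1)\|^2-2\rho n\|Q(k-1)\|+n\Theta(k-1).
\]
Thus $\|Q(k)\|\le\|Q(k-1)\|-\rho n/2$ whenever $\|Q(k-1)\|\ge\Theta(k-1)/\rho$. Consider the last time $s<k$ with $\|Q(s)\|<\Theta(s)/\rho$, which exists because $Q(0)=0$. We obtain
\begin{equation}\label{lastexit}
\|Q(k)\|\le\frac{2\Gamma+2n}{\rho}+\max_{0\le s<k}\Big\{\frac{4\bar e(s)}{\rho}-\frac{(k-1-s)\rho n}{2}\Big\}.
\end{equation}

For $b=0,1,\dots$, let $G_b$ be the maximum of $4\bar e(s)/\rho$ over the times $s\ge 0$ with $bDT\le k-1-s<(b+1)DT$, or $0$ if there are none. By the speed limits, $\bar e$ varies by at most $CH$ over $DT$ steps. Theorem \ref{thm:meter} with $q=4$ therefore gives $EG_b^4\le CH^4$. The maximum in \eqref{lastexit} is at most $\sup_b(G_b-b\rho H/2)_+$, whose second moment is at most
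\[
EG_0^2+\sum_{b\ge1}\frac{EG_b^4}{(b\rho H/2)^2}\le CH^2 .
\]
As $n\le H$, the lemma follows. \epf

\subsection{Limits of all algorithms}

Let $A_1,A_2\subset\N$ be disjoint, and let $w$ be a positive integer. Consider any window of $w$ consecutive steps. Let $\mathcal H$ be a $\sigma$-algebra that contains the seed and the history before the window, and is independent of the link states and noises in the window. Let $s=\pm1$ be a fair sign independent of all of these. Suppose that during the window the data of one group are determined by $\mathcal H$ and $s$, while the data of all other agents are determined by $\mathcal H$.

We call the two groups \emph{$w$-separated} if, in every such situation and for every algorithm,
\begin{equation}\label{sep}
|E[s\,\chi\mid\mathcal H]|\le1/4
\end{equation}
whenever $\chi\in[-1,1]$ is a decision made in the window by an agent of the other group.

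\begin{lem}\label{lem:lat}
Let $\mathcal G$ be undirected. Let each direction of each edge be up with probability $p$, independently over links and times, and let there be no other links.

(i) Suppose $\mathcal G$ is a path $j_0,\dots,j_\ell$ with further leaves attached to $j_0$ and $j_\ell$. Suppose $A_1$ is contained in the set formed by $j_0$ and its leaves, and $A_2$ in the set formed by $j_\ell$ and its leaves. If the noises are i.i.d.\ $N(0,\mu^2I)$, the groups are $w$-separated for $w=\lceil\tau\ell/(272m)\rceil$.

(ii) Suppose $\mathcal G$ has degrees at most $\Delta$, and the groups are at distance at least $\ell$. Then there is a noise satisfying Assumption \ref{a:noise} for which they are $w$-separated with $w=\lceil\tau\ell/(15\Delta)\rceil$.
\end{lem}

\pf Number the steps of the window $1,\dots,w$. By symmetry, let $s$ affect $A_1$. All expectations are conditional on $\mathcal H$.

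(i) Let $\mathcal V_0(k)$ be generated by $\mathcal H$, $s$, and all link states and noises up to step $k$. For $l\ge1$, let $\N_l$ be the component containing $j_l$ after the edge $\{j_{l-1},j_l\}$ is deleted. Let $\mathcal V_l(k)$ be generated by $\mathcal H$ and the following variables up to step $k$: the states and received values of the link from $j_{l-1}$ to $j_l$, and the states and noises of all links inside $\N_l$. The decisions and messages of $\N_l$ at step $k+1$ are $\mathcal V_l(k)$-measurable, and $\mathcal V_l(k)\subset\mathcal V_{l-1}(k)$. Put
\[
J_l(k)=E\big[(E[s\mid\mathcal V_l(k)])^2\big].
\]
Then $1=J_0(k)\ge J_1(k)\ge\dots\ge J_\ell(k)$, and $J_l(0)=0$ for $l\ge1$.

Let $V=E[s\mid\mathcal V_{l-1}(k-1)]$, and let $u$ be the message of $j_{l-1}$ at step $k$. Both are $\mathcal V_{l-1}(k-1)$-measurable. The link states and noises of step $k$ are independent of $s$ and of the past, so $E[s\mid\mathcal V_l(k)]=E[V\mid\mathcal V_l(k)]$. Apart from independent variables, $\mathcal V_l(k)$ adds to $\mathcal V_l(k-1)$ only the observation $u+\zeta$, and it does so with probability $p$. Lemma \ref{lem:gauss} in the Appendix, applied conditionally on $\mathcal V_l(k-1)$, gives
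\[
J_l(k)-J_l(k-1)\le\frac{17m}{\tau}\,E\,\mathrm{Var}\big(V\mid\mathcal V_l(k-1)\big)
=\frac{17m}{\tau}\big(J_{l-1}(k-1)-J_l(k-1)\big).
\]
Summing over $l$ and $k$ yields
\[
\ell J_\ell(w-1)\le\sum_{l=1}^{\ell}J_l(w-1)\le\frac{17m(w-1)}{\tau}\le\frac{\ell}{16}.
\]
A decision $\chi$ of $A_2$ is $\mathcal V_\ell(w-1)$-measurable, so $|E[s\chi]|\le J_\ell(w-1)^{1/2}\le1/4$.

(ii) Take the fading noise $\zeta_{ij}(k)=(\sigma^2g_{ij}(k)-1)u_j(k)$, where the $g_{ij}(k)$ are independent Bernoulli variables of mean $1/\sigma^2$. It has mean zero and variance at most $\mu^2$ in each coordinate. A reception depends on the message only if $a_{ij}(k)g_{ij}(k)=1$, which has probability $1/\tau$. Call such a transmission effective.

Given all the variables $a_{ij}(k)$ and $g_{ij}(k)$, a decision of $i\in A_2$ does not depend on $s$ unless some path from $A_1$ to $i$ has effective transmissions at increasing times among the first $w-1$ steps. The probability of this event is at most
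\[
\sum_{l\ge\ell}\Delta^l\binom{w-1}{l}\tau^{-l}\le\sum_{l\ge\ell}\Big(\frac{e\Delta(w-1)}{\tau\ell}\Big)^l\le\sum_{l\ge1}\Big(\frac e{15}\Big)^l<\frac14 .
\]
This proves \eqref{sep}. \epf

The next lemma rests on the following construction. Each group sees a small change in its own marginal cost, and a center profits whenever the two changes have opposite signs. The common cost level then moves by the \emph{sum} of the two changes. As a result, a group gains nothing by acting on its own change alone. It can profit only from knowing the other change, or from storing the resource while the cost level slowly returns to zero.

\begin{lem}\label{lem:low}
Consider a network as in Lemma \ref{lem:lat} with two $w$-separated groups, each of size $N\ge2\rho n$. If an algorithm runs with storage $B$, then
\[
B\ge\frac{Nw}{4}\qquad\text{and}\qquad\liminf_{K\to\infty}\varepsilon(K)\ge\frac{N^2w}{512\,nB}.
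\]
\end{lem}

\pf We use random data independent of the network and the seed. By averaging, $E\|Q(k)\|\le B$ holds for such data too. All data act on the first coordinate, and in this proof $x_i$, $d_i$ and $Q$ denote first coordinates. Agents outside the groups have $\Omega_i=\{0\}$, zero resource and zero cost.

For the first claim, let all costs be zero. Give the agents of $A_1$ the set $\{0\}$ and the resource $s/2$, where $s$ is a fair sign. Give the agents of $A_2$ the unit ball and zero resource. Assumption \ref{a:data} holds since $N/2\ge\rho n$. By \eqref{sep},
\[
B\ge E[sQ(w)]\ge Nw/2-Nw/4=Nw/4 .
\]

For the second claim, give all agents of both groups the unit ball and zero resource. Put $\eta=Nw/(64B)\le1/16$ and $\theta=8\eta^2$. Divide time into windows $b=1,\dots,M$ of length $w$, where $M=\lfloor K/w\rfloor$, and use zero costs afterwards. Draw independent fair signs $s^1_b,s^2_b$, and define $\pi_1=0$ and
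\[
\eta_b=\eta(1-|\pi_b|),\qquad \tilde\pi_b=\pi_b+\eta_b(s^1_b+s^2_b),\qquad \pi_{b+1}=(1-\theta)\tilde\pi_b .
\]
During window $b$, the agents of $A_r$ have the cost $(\pi_b+\eta_bs^r_b)\,x$, for $r=1,2$. By induction, $\pi_b$, $\tilde\pi_b$ and these slopes lie in $[-1,1]$, so Assumption \ref{a:data} holds. Also $E\pi_{b+1}^2\le(1-8\eta^2)(E\pi_b^2+2\eta^2)$. Hence $E\pi_b^2\le1/4$ for all $b$, and
\begin{equation}\label{etab}
E\eta_b\ge\eta/2 .
\end{equation}

In window $b$, the optimal value of \eqref{problem} is $-2N\eta_b$ if the two signs differ, and $0$ otherwise. Therefore
\begin{equation}\label{bench}
E\sum_{k\le K}F_k^*=-Nw\sum_{b\le M}E\eta_b .
\end{equation}
Let $X^r_b$ be the total allocation of $A_r$ during window $b$, and let $S_b=-Q(bw)$. Then $X^1_b+X^2_b=S_b-S_{b-1}$, and the cost of the algorithm in window $b$ equals
\begin{equation}\label{split}
\tilde\pi_b(S_b-S_{b-1})-\eta_b\big(s^2_bX^1_b+s^1_bX^2_b\big).
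\end{equation}
Apply \eqref{sep} to each sign, including the other sign in $\mathcal H$. Since $\eta_b$ is known before the window, the second term of \eqref{split} has expectation at least $-(Nw/2)E\eta_b$.

For the first term, the conditional mean of $\tilde\pi_{b+1}-\tilde\pi_b$ given the first $b$ windows is $-\theta\tilde\pi_b$. Summation by parts gives
\[
E\sum_{b\le M}\tilde\pi_b(S_b-S_{b-1})=E[\tilde\pi_MS_M]+\theta\sum_{b<M}E[\tilde\pi_bS_b]\ge-B-M\theta B .
\]
Subtracting \eqref{bench} and using \eqref{etab}, we get
\[
nK\,\varepsilon(K)\ge M\Big(\frac{Nw\eta}{4}-8\eta^2B\Big)-B=\frac{M(Nw)^2}{512B}-B .
\]
Divide by $nK$ and let $K\to\infty$. \epf

\subsection{The cost--storage law}

We can now state the main result.

\begin{thm}\label{thm:main}
Let $H=nD(1+\mu^2)/p$. There are constants $c,C>0$, depending only on $m$ and $\rho$, with the following properties.

(i) On every network satisfying Assumptions \ref{a:graph} and \ref{a:noise}, and for every $B\ge CH$, algorithm \eqref{alg} with $\alpha=8/(\rho B)$ runs with storage $B$ and satisfies
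\[
\varepsilon(K)\le CH/B\qquad\text{for all }K\ge1 .
\]

(ii) For all integers $3\le D\le n$, all $p\in(0,1]$ and all $\mu\ge0$, there is such a network, with i.i.d.\ links, a symmetric mean Laplacian and i.i.d.\ Gaussian noise, on which every algorithm that runs with storage $B$ satisfies
\[
B\ge cH\qquad\text{and}\qquad\liminf_{K\to\infty}\varepsilon(K)\ge cH/B .
\]
\end{thm}

\pf (i) By \eqref{alg}, for every $y_i\in\Omega_i$,
\begin{equation}\label{best}
f_{i,k}(x_i(k))-f_{i,k}(y_i)\le\alpha\langle\hat Q_i(k-1),\,x_i(k)-y_i\rangle .
\end{equation}
The left side is at least $-2$, so \eqref{react} holds with $\Gamma=2/\alpha$. Lemma \ref{lem:stab} gives $\|Q(k)\|_{L^2}\le B/2+C_1H$, which is at most $B$ when $B\ge2C_1H$.

Now take for $(y_i)$ a solution of \eqref{problem}, so that $\sum_i(x_i(k)-y_i)=Q(k-1)-Q(k)$. Summing \eqref{best} over $i$ gives
\begin{align*}
\sum_if_{i,k}(x_i(k))-F_k^*&\le-\alpha\langle Q(k-1),Q(k)-Q(k-1)\rangle+2\alpha n\,\bar e(k-1)\\
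&\le\frac\alpha2\big(\|Q(k-1)\|^2-\|Q(k)\|^2+n^2\big)+2\alpha n\,\bar e(k-1).
\end{align*}
Summing over $k$ and using Theorem \ref{thm:meter}, we obtain
\[
\varepsilon(K)\le\alpha\Big(\frac n2+2\sup_kE\bar e(k)\Big)\le CH/B .
\]

(ii) Use the network of Lemma \ref{lem:lat}(i) with $\ell=\lfloor D/3\rfloor\ge D/5$, dividing the remaining agents as evenly as possible between the two ends. Its diameter is at most $\ell+2\le D$. It contains two groups of size $N=\lfloor(n-\ell+1)/2\rfloor\ge n/3\ge2\rho n$, which are $w$-separated with $w\ge D\tau/(1360m)$. Lemma \ref{lem:low} gives both bounds. \epf

\begin{rem}\label{rem:graphs}
By Lemmas \ref{lem:lat}(ii) and \ref{lem:low}, the same orders are optimal, under the worst admissible noise, on every graph of bounded degree that has two groups of at least $2\rho n$ agents at distance proportional to $D$. Paths, rings and square grids are examples. The lower bounds use only $\sup_kE\|Q(k)\|\le B$.
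\end{rem}

\begin{rem}\label{rem:offline}
Algorithm \eqref{alg} also competes with a center that knows the future and has its own storage. Let $y_i(k)\in\Omega_i$ be any plan whose surplus $Q^\circ(k)$ has norm at most $B_0$. Using this plan in \eqref{best} adds the term
\[
\alpha\sum_{k\le K}\langle Q(k-1),Q^\circ(k)-Q^\circ(k-1)\rangle
=\alpha\langle Q(K),Q^\circ(K)\rangle-\alpha\sum_{k\le K}\langle Q(k)-Q(k-1),Q^\circ(k)\rangle ,
\]
which is at most $2\alpha nKB_0$. The excess cost per agent and step over the plan is thus at most $C(H+B_0)/B$.
\end{rem}

\subsection{Noisy gradients}\label{sec:sa}

Suppose now, as in \cite{ylh}, that agent $i$ observes only one gradient per step. Replace the first line of \eqref{alg} by the SA update
\begin{equation}\label{sa}
x_i(k+1)=P_{\Omega_i}\Big(x_i(k)-\gamma\big(\nabla f_{i,k}(x_i(k))-\alpha\hat Q_i(k)\big)\Big),\qquad x_i(1)\in\Omega_i .
\end{equation}
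Let $X(k)$ stack the vectors $x_i(k)$. The \emph{centralized counterpart} $X^c(k)$ is produced by \eqref{sa} from the same initial point and the same data, with every $\hat Q_i(k)$ replaced by the exact surplus $Q^c(k)$ of that trajectory.

\begin{thm}\label{thm:sa}
Let Assumptions \ref{a:data}--\ref{a:noise} hold. Suppose each $f_{i,k}$ is $\kappa$-strongly convex on $\R^m$, with an $l_c$-Lipschitz gradient whose norm on $\Omega_i$ is at most one. Let $0<\gamma\le1/l_c$ and $0<\alpha\le\kappa/(4n)$.

(i) The storage is bounded: $\sup_k\|Q(k)\|_{L^2}\le(4+2/\gamma)/(\rho\alpha)+C_1H$.

(ii) For every $K$,
\[
\frac1{nK}\sum_{k=1}^KE\|X(k)-X^c(k)\|^2\le C\Big(\frac{\alpha H}{\kappa}\Big)^2 .
\]

(iii) Suppose further that $\nabla f_{i,k}=\nabla f_i+\nu_i(k)$ and $d_i(k)=d_i+\delta_i(k)$. Let the noises have mean zero given $\F_{k-1}$, with $E\sum_i\|\nu_i(k)\|^2\le\sigma_\nu^2$ and $E\|\sum_i\delta_i(k)\|^2\le\sigma_\delta^2$. If $X^*$ solves \eqref{problem} for the data $(f_i,d_i)$, then
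\[
\limsup_{K\to\infty}\frac1K\sum_{k=1}^KE\|X(k)-X^*\|^2\le\frac2\kappa\big(\gamma\sigma_\nu^2+\alpha\sigma_\delta^2\big)+Cn\Big(\frac{\alpha H}{\kappa}\Big)^2 .
\]
\end{thm}

\pf (i) Write $x=x_i(k)$ and $x^+=x_i(k+1)$, and let $y\in\Omega_i$. The projection inequality gives
\[
\alpha\langle\hat Q_i(k),y-x^+\rangle\le\langle\nabla f_{i,k}(x),y-x^+\rangle+\frac1\gamma\langle x^+-x,y-x^+\rangle\le2+\frac{\|y-x\|^2}{4\gamma}\le2+\frac1\gamma .
\]
Since $\hat Q_i(0)=0$, Lemma \ref{lem:stab} applies with $\Gamma=(2+1/\gamma)/\alpha$.

(ii) Let $\xi_k=X(k)-X^c(k)$ and $q_k=Q(k)-Q^c(k)$. Let $e(k)$ stack the errors $e_i(k)$, and let $A=\mathbf 1_n^T\otimes I_m$. Then $q_{k+1}=q_k-A\xi_{k+1}$ and $\|A\|^2=n$. Let $\tilde\xi_k$ be the difference between the images of $X(k)$ and $X^c(k)$ under the gradient steps $x_i\mapsto x_i-\gamma\nabla f_{i,k}(x_i)$. As $\gamma\le1/l_c$, we have $\|\tilde\xi_k\|\le(1-\gamma\kappa)\|\xi_k\|$. Projections are firmly nonexpansive, so
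\[
\|\xi_{k+1}\|^2\le\big\langle\xi_{k+1},\ \tilde\xi_k+\gamma\alpha(A^Tq_k+e(k))\big\rangle .
\]
Multiply by $2/\gamma$ and use the three estimates
\begin{gather*}
2\langle\xi_{k+1},\tilde\xi_k\rangle\le\|\xi_{k+1}\|^2+\|\tilde\xi_k\|^2,\qquad
2\alpha\langle\xi_{k+1},e(k)\rangle\le\frac\kappa4\|\xi_{k+1}\|^2+\frac{4\alpha^2}\kappa\|e(k)\|^2,\\
2\langle A\xi_{k+1},q_k\rangle\le\|q_k\|^2-\|q_k-A\xi_{k+1}\|^2+n\|\xi_{k+1}\|^2 .
\end{gather*}
Since $n\alpha\le\kappa/4$, this yields
\begin{equation}\label{energy}
\Big(\frac1\gamma-\frac\kappa2\Big)\|\xi_{k+1}\|^2+\alpha\|q_k-A\xi_{k+1}\|^2
\le\frac1\gamma\|\tilde\xi_k\|^2+\alpha\|q_k\|^2+\frac{4\alpha^2}\kappa\|e(k)\|^2 .
\end{equation}
With $V_k=(1/\gamma-\kappa)\|\xi_k\|^2+\alpha\|q_k\|^2\ge0$, we get
\[
V_{k+1}+\frac\kappa2\|\xi_{k+1}\|^2\le V_k+\frac{4\alpha^2}\kappa\|e(k)\|^2 .
\]
Here $V_1=0$, and $E\|e(k)\|^2\le CnH^2$ by Theorem \ref{thm:meter}. Summing over $k$ proves (ii).

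(iii) By convexity, the margin in Assumption \ref{a:data} also holds for $\sum_id_i$. Hence there is a multiplier $\lambda^*$ with $x_i^*=P_{\Omega_i}(x_i^*-\gamma(\nabla f_i(x_i^*)-\lambda^*))$ for all $i$. Now set $\xi_k=X(k)-X^*$ and $q_k=Q(k)-\lambda^*/\alpha$. Let $\tilde\xi_k$ be the difference between the noisy gradient step at $X(k)$ and the exact one at $X^*$. Then \eqref{energy} holds by the same argument. Since $X(k)$ is $\F_{k-1}$-measurable and the noises are centered,
\[
E\|\tilde\xi_k\|^2\le(1-\gamma\kappa)E\|\xi_k\|^2+\gamma^2\sigma_\nu^2,\qquad
E\|q_{k+1}\|^2\le E\|q_k-A\xi_{k+1}\|^2+\sigma_\delta^2 .
\]
Therefore
\[
EV_{k+1}+\frac\kappa2E\|\xi_{k+1}\|^2\le EV_k+\gamma\sigma_\nu^2+\alpha\sigma_\delta^2+\frac{C\alpha^2nH^2}{\kappa},
\]
and (iii) follows by summation. \epf

In the recursion of \cite{ylh}, the channel noise enters the multiplier update at the same order as the resource noise. In Theorem \ref{thm:sa}(iii), the term of first order in the step sizes contains neither $p$, $\mu$ nor $D$.

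\section{Demand Response Management}

Consider the multi-period demand response problem of \cite{ylh}, solved repeatedly. The vector $x_i(k)$ is the load of aggregator $i$ over $m$ periods, and $d_i(k)$ is its generation. The set $\Omega_i$ describes its load and ramping limits, and $f_{i,k}$ is a disutility that changes with weather and tariffs. The vector $Q(k)$ records, period by period, the accumulated energy that the storage has absorbed.

Suppose that the mismatch of one aggregator in one step is at most $P_0$, and that marginal disutilities are at most $G_0$. Restoring units in Theorem \ref{thm:main}, the smallest workable storage is of order
\[
B_{\min}=P_0\,\frac{nD(1+\mu^2)}{p}.
\]
With storage $B\ge CB_{\min}$, the optimal excess disutility per aggregator and step is of order $G_0P_0B_{\min}/B$.

Three consequences follow. First, storage and communication can be traded against each other: in order of magnitude, dividing $(1+\mu^2)/p$ by some factor is worth as much as multiplying the storage by that factor. Second, by Remark \ref{rem:graphs}, the required storage is of order $P_0n^2\tau$ when the aggregators communicate along a line, and of order $P_0n^{3/2}\tau$ on a square mesh. Third, by Remark \ref{rem:offline}, the whole effect of the network on the cost guarantee is that of giving the competing center an extra storage of order $B_{\min}$.

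\section{Conclusions}

We showed that agents connected by random, noisy, amplitude-limited links can allocate a resource forever with a storage that is bounded in mean square. The minimax storage is of order $nD(1+\mu^2)/p$, and the same quantity is the optimal product of storage and excess cost per agent. The results assume bounded local mismatches and a feasibility margin, and the algorithm assumes that two spanning trees and bounds on $p$ and $\mu$ are given. The constants were not optimized and are large. It remains open to remove this prior knowledge, and to find the optimal order on each individual graph, in particular on expanders.

\appendix
\section{Appendix}

The following is a standard maximal correlation estimate. We include a proof with the constant used above.

\begin{lem}\label{lem:gauss}
Let $V$ be a square integrable random variable and $u$ a random vector in $[-1,1]^{2m}$. Let $\zeta\sim N(0,\mu^2I)$ be independent of $(V,u)$. Then
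\[
\mathrm{Var}\big(E[V\mid u+\zeta]\big)\le\frac{17m}{1+\mu^2}\,\mathrm{Var}(V).
\]
\end{lem}

\pf If $\mu^2\le16m$, the factor is at least one and there is nothing to prove. Otherwise, let $\varphi_u$ be the density of $N(u,\mu^2I)$, and let $\bar\varphi=E\varphi_u$. By Bayes' formula,
\[
E[V\mid u+\zeta=y]-EV=E\Big[(V-EV)\Big(\frac{\varphi_u(y)}{\bar\varphi(y)}-1\Big)\Big].
\]
Apply the Cauchy--Schwarz inequality and integrate against $\bar\varphi$. This bounds the variance on the left of the lemma by $\mathrm{Var}(V)\,(E\int\varphi_u^2/\bar\varphi-1)$. Let $u'$ be an independent copy of $u$. By Jensen's inequality,
\[
E\int\frac{\varphi_u^2}{\bar\varphi}\le E\int\frac{\varphi_u^2}{\varphi_{u'}}=Ee^{\|u-u'\|^2/\mu^2}\le e^{8m/\mu^2}.
\]
Since $8m/\mu^2<1/2$, we have $e^{8m/\mu^2}-1\le11m/\mu^2\le17m/(1+\mu^2)$. \epf

\end{document}
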